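\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\Om}{\Omega}
\newcommand{\La}{\Lambda}

\title[Decoupling the Frequencies in Linear Quadratic Regulation]{Decoupling the Frequencies in Linear Quadratic Regulation of Undamped Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Linear Quadratic Regulator (LQR) for an undamped system whose state weight commutes with the dynamics. With no spectral gap or admissibility assumption, we bound the optimal cost by an absolute constant times a sum over the frequencies. The coefficients are explicit logarithmic integrals of the function in the Hautus test, which is assumed positive. Up to the constant, they are the best that the size of this function allows. For simple, well separated frequencies we show that the cost equals a sum of one mode costs with corrected control weights, up to an error controlled by the gaps. For the hinged beam, and for hinged plates under a geometric condition, the boundary control that is optimal for the energy cost yields a Gevrey semigroup.
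\end{abstract}

\maketitle

\section{Introduction}
Our subject is the Linear Quadratic Regulator (LQR) for an undamped vibrating system in which all the modes share the same actuators. We ask how far this problem can be solved one frequency at a time. The answer is expressed through one scalar function, the lower bound $d(\om)$ in the Hautus test at the frequency $\om$. Suppose that the state weight commutes with the dynamics and that $d>0$. We show that the optimal cost is at most an absolute constant times the sum, over all frequencies, of the weighted initial energy at the frequency $\om$ multiplied by the time
\[
\int_{\R}\frac{1+\log^+\big(d(\om)/d(x)\big)}{d(\om)^2+(x-\om)^2}\,dx .
\]
Without the logarithm this time is $\pi/d(\om)$. The logarithm measures the delay needed to remove one frequency without exciting others that are harder to control, and it cannot be omitted.

The general theory of LQR for partial differential equations can be found in Lions \cite{Li}, Curtain and Zwart \cite{CZ} and Lasiecka and Triggiani \cite{LT}. For undamped equations with boundary control, Flandoli, Lasiecka and Triggiani \cite{FLT} assume an admissible control operator and a finite cost. Burq and Zworski \cite{BZ}, Miller \cite{M1}, \cite{M2} and Ramdani et al.\ \cite{RTTT} derive observability from Hautus estimates. Chill et al.\ \cite{CPSST} use frequency dependent Hautus estimates to find decay rates under collocated feedback. Han and Zuazua \cite{HZ} and Zuyev and Tr\'elat \cite{ZT} study weakly controllable linear quadratic problems. Hastir and Jacob \cite{HJ} and Li, Zhou and Weiss \cite{LZW} treat regulators for passive systems. Est\'evez and Yakubovich \cite{EY} estimate the LQR decay rate for skew Hermitian matrices in terms of the gaps and the norm of the input matrix, and they suggest an extension to unbounded operators.

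Our starting point is Krener's paper \cite{Kr} on the hinged beam with one boundary moment. He replaces the LQR by one two dimensional LQR for each spatial frequency. From these he predicts that, for state weights of order $n^{-r}$ with $1<r<2$, the damping grows with the mode number $n$. The replacement is not exact. The quadratic term of his Riccati equation contains products of different spatial frequencies, and omitting them amounts to giving every mode its own actuator.

In this paper we determine what survives of this decoupling. Theorem \ref{main} is the general bound described above. Theorem \ref{gap} treats simple, well separated frequencies. For the beam with modal energy weights that tend to zero, it shows that the decoupled cost is never exact but is asymptotically exact on the high modes. Theorems \ref{loop} and \ref{plate} prove the predicted growth of the damping for the true optimal control. They cover all $0\le r<2$, and also plates in any dimension that are controlled from a part of the boundary from which the wave equation is observable.

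\section{Control of Undamped Systems}
Let $X$ and $U$ be separable complex Hilbert spaces, let $\Om$ be self adjoint on $X$ and put $A=i\Om$. Let $X_1$ be the domain of $\Om$ and $X_{-1}$ its dual with respect to $X$. Each $y\in X_{-1}$ has a scalar spectral measure $\mu_y$, so that $\|g(\Om)y\|^2=\int|g|^2d\mu_y$. Let $B$ be any bounded operator from $U$ to $X_{-1}$. The dynamics and the criterion are
\begin{equation}\label{sys}
y(t)=e^{tA}y_0+\int_0^te^{(t-s)A}Bu(s)\,ds,\qquad
J=\int_0^\infty\big(\|y\|^2+\|u\|^2\big)\,dt .
\end{equation}
For $y_0\in X_{-1}$ let $V(y_0)\in[0,\infty]$ be the infimum of $J$. A state weight $Q=q(\Om)$ with $q>0$ and a control weight $R$ are brought to this form by rescaling the state and the control. This replaces $B$ by $Q^{1/2}BR^{-1/2}$, and our assumption on $B$ refers to the rescaled operator.

Define the Hautus function
\[
d(\om)=\inf\Big\{\big(\|(\Om-\om)\eta\|^2+\|B^*\eta\|^2\big)^{1/2}:\ \eta\in X_1,\ \|\eta\|=1\Big\},\qquad\om\in\R .
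\]
It is $1$-Lipschitz. By a \emph{rate} we mean any $1$-Lipschitz function $\ell:\R\to(0,\infty)$. For a rate put
\[
\tau_\ell(\om)=\int_\R\frac{1+\log^+\big(\ell(\om)/\ell(x)\big)}{\ell(\om)^2+(x-\om)^2}\,dx\ \ge\ \frac{\pi}{\ell(\om)} .
\]

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ such that the following hold for every rate $\ell$.

(a) If $d\ge\ell$, then
\[
V(y)\le C\int\tau_\ell\,d\mu_y\qquad\text{for all }y\in X_{-1}.
\]
In particular one can take $\ell=d$ whenever $d$ has no zeros.

(b) If $V(y)\le C_1\int\ell^{-1}d\mu_y$ for all $y\in X$, then $d\ge\ell/(1+C_1)$.

(c) For every $\om_0\in\R$ there is a system with $c\ell\le d\le\ell$ and a unit vector $e$ with $\Om e=\om_0e$ such that $V(e)\ge c\,\tau_\ell(\om_0)$. This includes the case $\tau_\ell(\om_0)=\infty$.
\end{theorem}

The proof is in the next section. Call a rate \emph{regular} if $\ell\tau_\ell$ is bounded. Since $\tau_{a\ell}\le a^{-2}\tau_\ell$ for $0<a\le1$, parts (a) and (b) give a necessary and sufficient test.

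\begin{corollary}\label{iff}
Let $\ell$ be regular. Then $V(y)\le C_1\int\ell^{-1}d\mu_y$ holds for some $C_1$ and all $y$ if and only if $\inf d/\ell>0$.
\end{corollary}

By (c), the test fails for every rate that is not regular. The rates
\[
\ell_\theta(\om)=(1+|\theta|)^{-1}(1+|\om|)^\theta,\qquad\theta\le1,
\]
are regular. For $\theta\le0$ this holds because the logarithm in $\tau_{\ell_\theta}$ is at most $|\theta|\log(1+|x-\om|/\ell_\theta(\om))$. For $0<\theta\le1$ the logarithm is at most $\log2$ unless $|x-\om|\ge(1+|\om|)/2$, and its integral over $\R$ is at most $2(1+|\om|)$.

As an example, let $B$ be bounded and suppose that, for some $s>0$,
\[
\int_0^T\|B^*e^{tA}\eta\|^2dt\ge c_1\|(1+|\Om|)^{-s}\eta\|^2 .
\]
Steering to rest in time $T$ bounds $V(y)$ by a multiple of $\|(1+|\Om|)^{s}y\|^2$. But $\|e^{tA}\eta-e^{i\om t}\eta\|\le t\|(\Om-\om)\eta\|$ and
\[
\|\eta\|\le(2+|\om|)^s\|(1+|\Om|)^{-s}\eta\|+\|(\Om-\om)\eta\| .
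\]
Hence $\inf d/\ell_{-s}>0$, and $V(y)$ is bounded by a multiple of $\|(1+|\Om|)^{s/2}y\|^2$. Half of the derivatives suffice.

We shall use the dual form of the criterion. A \emph{test function} is a $C^1$ function $\xi:[0,\infty)\to X_1$ that decays exponentially in $X_1$ together with its derivative. Put
\[
\mathcal E(\xi)=\int_0^\infty\big(\|\dot\xi-A\xi\|^2+\|B^*\xi\|^2\big)\,dt .
\]

\begin{lemma}\label{dual}
Let $y_0\in X_{-1}$ and $0\le v<\infty$. Then $V(y_0)\le v$ if and only if $|\langle y_0,\xi(0)\rangle|^2\le v\,\mathcal E(\xi)$ for all test functions.
\end{lemma}

\begin{proof}
Along a trajectory of finite cost, integrating the derivative of $\langle y,\xi\rangle$ gives
\begin{equation}\label{ftc}
\langle y_0,\xi(0)\rangle+\int_0^\infty\big(\langle y,\dot\xi-A\xi\rangle+\langle u,B^*\xi\rangle\big)\,dt=0 .
\end{equation}
The Cauchy--Schwarz inequality proves one direction. For the other, the Riesz theorem gives $(y,u)\in L^2(0,\infty;X\times U)$ of squared norm at most $v$ that satisfies \eqref{ftc} for all $\xi$. Take $\xi=\chi(t)e^{tA}\eta$ with $\chi\in C_c^1[0,\infty)$ and $\eta$ in the domain of $\Om^2$. This shows that $y$ agrees almost everywhere with the trajectory in \eqref{sys}.
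\end{proof}

\section{Decoupling the Frequencies}
In this section $c$ and $C$ denote positive absolute constants, and $\hat g(s)=\int_0^\infty e^{-ist}g(t)\,dt$. The standard facts on Hardy spaces that we use are in \cite{Ga}.

Spectral projections of $\Om$ do not commute with $B^*$, but filters in time do. So we apply the Hautus inequality to filtered copies of $\xi$. The use of a Fourier transform in time together with the Hautus inequality comes from \cite{BZ}. Here the filters may use only the times $t>0$, and they must be small wherever $\ell$ is small. We build them from an outer function.

Fix a rate $\ell$ and put
\[
\tau=\tau_\ell,\qquad M=\ell\tau\ge\pi,\qquad
\La=\La(\om,x)=\frac{(\om-x)^2+\ell(\om)^2+\ell(x)^2}{\ell(\om)\ell(x)}\ge2 .
\]
The function $\La$ is symmetric. From its definition and the Lipschitz condition,
\begin{equation}\label{g1}
\frac{\ell(x)}{\ell(\om)}\le\La\le3\,\frac{\ell(\om)^2+(x-\om)^2}{\ell(\om)\ell(x)} .
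\end{equation}

\begin{lemma}\label{geom}
For all $x,\om\in\R$ and $g\in L^2(\R)$,
\begin{gather}
\int\La(\om,x)^{-2}\frac{d\om}{\ell(\om)}\le2,\qquad M(x)\le\La(\om,x)^2M(\om),\label{g2}\\
\int\Big(\int\La(\om,s)^{-3}|g(s)|\,ds\Big)^2\frac{d\om}{\ell(\om)^2}\le4\|g\|_2^2 .\label{g3}
\end{gather}
\end{lemma}

\begin{proof}
The first integrand is at most $\ell(x)^2((\om-x)^2+\ell(x)^2)^{-3/2}$, whose integral is $2$.

We have $\La=2\cosh\varrho$, where $\varrho$ is the hyperbolic distance between $x+i\ell(x)$ and $\om+i\ell(\om)$. By Harnack's inequality the ratio of the Poisson kernels at these points is at most $e^\varrho\le\La$. Also
\[
1+\log^+\frac{\ell(x)}{\ell(s)}\le1+\log\La+\log^+\frac{\ell(\om)}{\ell(s)}\le\La\Big(1+\log^+\frac{\ell(\om)}{\ell(s)}\Big).
\]
These two facts give the bound on $M$.

By \eqref{g1} and \eqref{g2}, $\int\La(\om,s)^{-3}ds\le2\ell(\om)$. So the square in \eqref{g3} is at most $2\ell(\om)\int\La(\om,s)^{-3}|g(s)|^2ds$. Integrate in $\om$ and use \eqref{g2} again.
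\end{proof}

By \eqref{g2}, $\tau$ is either finite everywhere or infinite everywhere. In the second case (a) is trivial, so until the end of the proof of (a) we assume the first. Then $\log\ell$ is integrable against $ds/(1+s^2)$. Let $O$ be the outer function in the upper half plane with $|O|=\ell$ on $\R$. It satisfies $|O(z)|\le(1+\ell(0))|z+i|$. It is continuous up to $\R$ because $\log\ell$ is locally Lipschitz.

The next lemma is the source of the logarithm. It is related to the formula of Richter and Sundberg \cite{RS} for the local Dirichlet integral. We give a direct proof.

\begin{lemma}\label{outer}
Let $I_x=\{s:|s-x|\le\ell(x)/8\}$. Then
\[
\int_{I_x}\frac{|O(s)-O(x)|^2}{(s-x)^2}\,ds\le C\ell(x)^2\tau(x).
\]
\end{lemma}

\begin{proof}
After a translation and a dilation we may assume $x=0$ and $\ell(0)=1$. Since $\ell(s)\le1+|s|$, we have $\int|\log\ell|\,(1+s^2)^{-1}ds\le C\tau(0)$.

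Take a fixed smooth cutoff $0\le\chi\le1$ that equals $1$ on $[-\frac14,\frac14]$ and is supported in $[-\frac12,\frac12]$. On $\R$ we have $O=\ell e^{i(\vartheta_1+\vartheta_2)}$, where $\vartheta_1$ and $\vartheta_2$ are conjugate functions of $\chi\log\ell$ and $(1-\chi)\log\ell$. The Hilbert transform is an isometry of $L^2$, so $\|\vartheta_1'\|_2\le C$. Hardy's inequality then gives $\int|\vartheta_1(s)-\vartheta_1(0)|^2s^{-2}ds\le C$. For $|s|\le\frac18$,
\[
|\vartheta_2'(s)|\le\frac1\pi\int_{|t|\ge1/4}\frac{|\log\ell(t)|}{(t-s)^2}\,dt\le C\tau(0).
\]
Therefore on this interval
\[
|O(s)-O(0)|\le|s|+|\vartheta_1(s)-\vartheta_1(0)|+\min\{2,C\tau(0)|s|\}.
\]
The square of the last term, divided by $s^2$, has integral at most $C\tau(0)$. Since $\tau(0)\ge\pi$, the lemma follows.
\end{proof}

For $0<\eps\le\frac12$ and $\om\in\R$ define the filter
\[
m_\om(z)=\left(\frac{\eps^2\ell(\om)\,O(z)}{(z-\om+i\eps\ell(\om))^2}\right)^4 .
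\]
It belongs to $H^2\cap H^\infty$ of the upper half plane. Hence $m_\om(z)=\int_0^\infty\phi_\om(t)e^{izt}dt$ for some $\phi_\om\in L^2(0,\infty)$. By \eqref{g1},
\begin{equation}\label{mb}
|m_\om(x)|^{1/4}=\frac{\eps^2\ell(\om)\ell(x)}{(x-\om)^2+\eps^2\ell(\om)^2}\le\frac3{\La(\om,x)} .
\end{equation}
We shall combine the filters with the measure
\[
d\kappa(\om)=\frac{d\om}{M(\om)\ell(\om)^2}.
\]
The following lemma concerns a single frequency $x$.

\begin{lemma}\label{scalar}
For every $x\in\R$ and every scalar $v\in H^1(0,\infty)$,
\begin{gather}
\int\ell(\om)^2|m_\om(x)|^2d\kappa\ge\frac{c\,\eps}{\tau(x)},\qquad
\int(x-\om)^2|m_\om(x)|^2d\kappa\le\frac{C\eps^2}{\tau(x)},\label{s1}\\
\int\big(\ell(\om)^2+(x-\om)^2\big)\Big|\int_0^\infty\phi_\om v\,dt-m_\om(x)v(0)\Big|^2d\kappa\le C_\eps\|\dot v-ixv\|_2^2 .\label{s2}
\end{gather}
Here $C_\eps$ depends only on $\eps$.
\end{lemma}

\begin{proof}
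If $|\om-x|\le\eps\ell(x)$, then $\La\le C$, $|m_\om(x)|\ge c$ and $M(\om)\le CM(x)$. Integration over these $\om$ gives the first inequality in \eqref{s1}. By \eqref{mb},
\[
(x-\om)^2|m_\om(x)|^2\le\eps^2\ell(\om)\ell(x)(3/\La)^7 .
\]
With \eqref{g2} this gives the second.

To prove \eqref{s2}, put
\[
h(s)=\frac{m_\om(s)-m_\om(x)}{i(s-x)}=h_1(s)+h_2(s),\qquad
h_2(s)=\mathbf 1_{s\notin I_x}\frac{m_\om(s)}{i(s-x)} .
\]
We first estimate $h_1$. Write $m_\om=GO^4$ with $G$ rational. For $s\in I_x$,
\[
|s-\om+i\eps\ell(\om)|\ge c\eps\big(|x-\om|+\ell(\om)\big)\ge c\eps\ell(x).
\]
So on $I_x$ we have $\ell(x)^4(|G|+\ell(x)|G'|)\le C_\eps\La(\om,x)^{-4}$ and $|O|\le2\ell(x)$. Consequently
\[
|m_\om(s)-m_\om(x)|\le C_\eps\La(\om,x)^{-4}\,\frac{|s-x|+|O(s)-O(x)|}{\ell(x)},\qquad s\in I_x.
\]
The integral of $|h_1|^2$ outside $I_x$ is $16|m_\om(x)|^2/\ell(x)$. Lemma \ref{outer} and \eqref{mb} now give
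\begin{equation}\label{h1}
\|h_1\|_2^2\le C_\eps\La(\om,x)^{-8}\tau(x).
\end{equation}
Next we estimate $h_2$. For $s\notin I_x$ we have $\ell(s)\le9|s-x|$, so
\[
\frac{\ell(\om)+|x-\om|}{|s-x|}\le1+9\,\frac{\ell(\om)+|s-\om|}{\ell(s)}\le C\La(\om,s).
\]
Therefore
\begin{equation}\label{h2}
\big(\ell(\om)+|x-\om|\big)|h_2(s)|\le C\La(\om,s)^{-3}.
\end{equation}

In particular $h\in L^2(\R)$. It lies in the Smirnov class, since $m_\om$ is bounded and $z-x$ is outer. Hence $h\in H^2$ and $h(s)=\int_0^\infty\psi(t)e^{ist}dt$ with $\psi\in L^2$. Extend $\psi$ and $\phi_\om$ by zero to $t<0$. The identity $m_\om(s)=m_\om(x)+i(s-x)h(s)$ says that
\[
\phi_\om=m_\om(x)\delta_0-\dot\psi-ix\psi
\]
as distributions. Thus $\psi\in H^1(0,\infty)$ and $\psi(0+)=m_\om(x)$. Put $g=\dot v-ixv$. Integration by parts and Parseval's identity give
\[
\int_0^\infty\phi_\om v\,dt-m_\om(x)v(0)=\int_0^\infty\psi g\,dt=\frac1{2\pi}\int(h_1+h_2)\,\hat g\,ds .
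\]
By \eqref{h2}, \eqref{g3} and $M\ge\pi$, the contribution of $h_2$ to \eqref{s2} is at most $C\|g\|_2^2$. For $h_1$ we use \eqref{h1} and $\ell(\om)^2+(x-\om)^2\le\La\ell(\om)\ell(x)$. By \eqref{g2} its contribution is at most
\[
C_\eps\|g\|_2^2\int\La^{-7}\frac{M(x)}{M(\om)}\frac{d\om}{\ell(\om)}\le2C_\eps\|g\|_2^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
Let $\xi$ be a test function and put
\[
\eta_\om=\int_0^\infty\phi_\om(t)\xi(t)\,dt\in X_1,\qquad Z^2=\int\tau^{-1}d\mu_{\xi(0)} .
\]
The number $Z$ is finite because $1/\tau\le\ell$. Write $\|\cdot\|_\kappa$ for the $L^2(\kappa)$ norm of a vector valued function of $\om$.

Represent $\Om$ as multiplication by a real function on an $L^2$ space. At almost every point of that space, $\xi$ is a scalar function in $H^1(0,\infty)$. Apply Lemma \ref{scalar} at each such point, integrate, and use the triangle inequality. We obtain
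\[
\|\ell(\om)\eta_\om\|_\kappa\ge c\sqrt\eps\,Z-C_\eps\mathcal E(\xi)^{1/2},\qquad
\|(\Om-\om)\eta_\om\|_\kappa\le C\eps Z+C_\eps\mathcal E(\xi)^{1/2}.
\]
Moreover $B^*\eta_\om=\frac1{2\pi}\int m_\om\widehat{B^*\xi}\,ds$. So \eqref{mb} and \eqref{g3} give $\|B^*\eta_\om\|_\kappa\le C\mathcal E(\xi)^{1/2}$. Finally, $d\ge\ell$ implies
\[
\ell(\om)\|\eta_\om\|\le\|(\Om-\om)\eta_\om\|+\|B^*\eta_\om\| .
\]
Together these inequalities yield $(c\sqrt\eps-C\eps)Z\le C_\eps\mathcal E(\xi)^{1/2}$. Fixing $\eps$ to be a small absolute constant, we get $Z^2\le C\mathcal E(\xi)$. Since $|\langle y,\xi(0)\rangle|^2\le Z^2\int\tau\,d\mu_y$, Lemma \ref{dual} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
Let $\eta\in X_1$ be a unit vector and put
\[
H=\big(\|(\Om-\om)\eta\|^2+\|B^*\eta\|^2\big)^{1/2},\qquad a=\langle\ell(\Om)\eta,\eta\rangle\ge\ell(\om)-H .
\]
For $\xi=e^{(i\om-\sigma)t}\eta$ we have $\mathcal E(\xi)=(\sigma^2+H^2)/(2\sigma)$, whose infimum over $\sigma>0$ is $H$. Lemma \ref{dual} with $y_0=\ell(\Om)\eta$ gives $a^2\le C_1aH$. Hence $\ell(\om)\le(1+C_1)H$.
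\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(c)]
Replacing $(\Om,B)$ by $(\om_0+\lambda\Om,\lambda B)$ replaces $d(\om)$ by $\lambda d((\om-\om_0)/\lambda)$ and $V$ by $V/\lambda$. So we may assume $\om_0=0$ and $\ell(0)=1$. Take $X=U=\C\oplus L^2(\R)$, with state $(a,w)$, control $(v,g)$ and dynamics
\[
\dot a=v,\qquad\frac{\partial w}{\partial t}(x,t)=ixw(x,t)+\ell(x)g(x,t)+v(t).
\]
Then $B^*(\alpha,\zeta)=(\alpha+\int\zeta,\ \ell\zeta)$ is bounded on $X_1$. The Hautus form is
\[
H^2=\om^2|\alpha|^2+\Big|\alpha+\int\zeta\Big|^2+\int\big((x-\om)^2+\ell(x)^2\big)|\zeta|^2dx .
\]
The last weight is at least $\frac13((x-\om)^2+\ell(\om)^2)$. So $\ell(\om)^2\|\zeta\|^2\le3H^2$ and $|\int\zeta|^2\le3\pi H^2/\ell(\om)$. We also have $\ell(\om)|\alpha|\le CH$. This follows from the second term of $H^2$ when $|\om|\le\frac12$, and from $\ell(\om)\le3|\om|$ otherwise. Thus $d\ge c\ell$. Concentrating $\zeta$ at $\om$ with $\alpha=0$ shows that $d\le\ell$.

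Consider a trajectory from $e=(1,0)$ with finite cost $J$. Then $J\ge\int(|a|^2+|\dot a|^2)\,dt\ge1$. Since $\hat v=i(s-x)\hat w-\ell(x)\hat g$,
\[
|\hat v(s)|^2\le\big((s-x)^2+\ell(x)^2\big)\big(|\hat w(x,s)|^2+|\hat g(x,s)|^2\big).
\]
Integrate over $|x-s|\le\ell(s)$, divide by $\ell(s)^2$ and integrate in $s$. With $\gamma=\max(1,1/\ell)$ this gives $\int\gamma|\hat v|^2ds\le CJ$.

Put $\sigma=1/(2J)$ and $d\Pi=\sigma\,ds/(\pi(\sigma^2+s^2))$. We have $\hat v(s)=is\hat a(s)-1$ and $|\sigma\hat a(-i\sigma)|\le(\sigma J/2)^{1/2}=\frac12$. Hence $|\hat v(-i\sigma)|\ge\frac12$. On $|s|\le\frac12$ we have $\gamma|\hat v|^2\le4+4s^2|\hat a|^2$, and elsewhere $d\Pi\le C\sigma\,ds$. It follows that $\int\gamma|\hat v|^2d\Pi\le C$. The function $\hat v$ is in $H^2$ of the lower half plane, so the Poisson and Jensen inequalities give
\[
\log\tfrac14+\int\log\gamma\,d\Pi\le\int\log\big(\gamma|\hat v|^2\big)\,d\Pi\le\log C .
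\]
Since $\sigma\le1$, we conclude that
\[
\tau_\ell(0)=\pi+\int\frac{\log\gamma}{1+s^2}\,ds\le\pi+\frac C\sigma\le CJ.\qedhere
\]
\end{proof}

\section{Boundary Control of the Beam Equation}
When the frequencies are simple and well separated we can identify the leading term of the cost. Suppose that $X$ has an orthonormal basis $e_n$ with $\Om e_n=\om_ne_n$, where the $\om_n$ are distinct, and that
\begin{equation}\label{sep}
b_n=B^*e_n\ne0,\qquad\sigma_n^2=\sum_{m\ne n}(\om_m-\om_n)^{-2}<\infty\qquad\text{for every }n.
\end{equation}
The number of actuators is arbitrary. We write $b^*u=\langle u,b\rangle$ and put
\[
R_n=I+\sum_{m\ne n}\frac{b_mb_m^*}{(\om_m-\om_n)^2},\qquad
\rho_n=(b_n^*R_n^{-1}b_n)^{-1/2}=\min_{b_n^*u=1}(u^*R_nu)^{1/2}.
\]
The number $\rho_n$ solves the Riccati equation of the $n^{th}$ mode alone with control weight $R_n$. Thus each mode is charged for the response that it forces in the others. Selivanov and Fridman \cite{SF} use a related addition to the control weight to account for neglected damped modes in $H_\infty$ design.

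\begin{theorem}\label{gap}
Assume \eqref{sep}. If $y=\sum y_ne_n\in X_{-1}$ and $\sum\sigma_n|y_n|^2<\infty$, then $V(y)$ and $\sum\rho_n|y_n|^2$ are finite together, and in that case
\[
\Big|V(y)-\sum_n\rho_n|y_n|^2\Big|\le7\sum_n\sigma_n|y_n|^2 .
\]
If $\dim U=1$, the off diagonal entries of the form $V$ have modulus exactly $1/|\om_m-\om_n|$.
\end{theorem}

Notice that the error bound does not involve $B$.

\begin{proof}
Suppose first that there are finitely many modes. The system is controllable, so $V(y)=y^*Py$, where $P>0$ and
\[
A^*P+PA+I=K^*K,\qquad K=B^*P.
\]
With $k_n=Ke_n$, the entries of this equation are
\begin{equation}\label{off}
\|k_n\|=1,\qquad P_{mn}=\frac{k_m^*k_n}{i(\om_n-\om_m)}\quad(m\ne n).
\end{equation}
The inequality of Montgomery and Vaughan \cite{MV} states that
\[
\Big|\sum_{m\ne n}\frac{z_n\bar z_m}{\om_n-\om_m}\Big|\le\frac{3\pi}2\sum_n\frac{|z_n|^2}{\min_{m\ne n}|\om_m-\om_n|}.
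\]
Apply it to each coordinate of the vectors $y_nk_n$. It bounds the off diagonal part of $y^*Py$ by $\frac{3\pi}2\sum\sigma_n|y_n|^2$. Since $2+\frac{3\pi}2<7$, it remains to show that $p_n=P_{nn}$ satisfies $|p_n-\rho_n|\le2\sigma_n$.

Put $W(s)=I+K(is-A)^{-1}B$. The Riccati equation gives Kalman's identity
\[
\|W(s)u\|^2=\|u\|^2+\sum_m\frac{|b_m^*u|^2}{(s-\om_m)^2}.
\]
Near $\om_n$ we have $W(\om_n+t)=k_nb_n^*/(it)+W_0+tW_1+\cdots$, where
\[
W_0=I+\sum_{m\ne n}\frac{k_mb_m^*}{i(\om_n-\om_m)},\qquad W_1=i\sum_{m\ne n}\frac{k_mb_m^*}{(\om_n-\om_m)^2}.
\]
By \eqref{off}, $\|W_1u\|\le\sigma_n(u^*R_nu)^{1/2}$. Equating the constant terms in Kalman's identity therefore gives
\begin{equation}\label{const}
\big|\,\|W_0u\|^2-u^*R_nu\,\big|\le2\sigma_n|b_n^*u|\,(u^*R_nu)^{1/2}.
\end{equation}
From $k_n^*=\sum_mP_{nm}b_m^*$ and \eqref{off} we also get $k_n^*W_0=p_nb_n^*$.

For the minimizer $u$ in the definition of $\rho_n$, these relations give $p_n^2\le\|W_0u\|^2\le\rho_n^2+2\sigma_n\rho_n$. So $p_n\le\rho_n+\sigma_n$.

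If $W_0u=0$, then $b_n^*u=0$, and $u=0$ by \eqref{const}. As $W_0-I$ has finite rank, $W_0$ is invertible. The vector $u=p_nW_0^{-1}k_n$ satisfies $b_n^*u=1$, so $a=(u^*R_nu)^{1/2}\ge\rho_n$. By \eqref{const}, $a^2\le p_n^2+2\sigma_na$. Hence $\rho_n\le a\le p_n+2\sigma_n$.

In general let $V_N$ be the optimal cost when only the first $N$ modes are kept. It increases with $N$ and is at most $V$. If $V_N(y)$ is bounded, a subsequence of the optimal controls converges weakly in $L^2$. Each modal trajectory then converges pointwise, and Fatou's lemma gives $V(y)\le\lim V_N(y)$. So $V_N\uparrow V$. The truncated $R_n$ increase strongly to $R_n$, so the truncated $\rho_n$ increase to $\rho_n$. The truncated $\sigma_n$ are at most $\sigma_n$. The estimate follows by monotone convergence. The last assertion follows from \eqref{off} by polarization.
\end{proof}

The beam of \cite{Kr} is
\[
f_{tt}=-f_{xxxx},\qquad f(0,t)=f(1,t)=f_{xx}(0,t)=0,\qquad f_{xx}(1,t)=u(t).
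\]
Let $f_n$ be the coefficient of $\sqrt2\sin n\pi x$ and let $E_n=n^4\pi^4|f_n|^2+|\dot f_n|^2$. Take the running cost $\sum q_nE_n+R|u|^2$ with $R>0$, $q_n>0$ and $\sum q_n/n^2<\infty$. The variables $y_{\pm n}=(q_n/2)^{1/2}(\dot f_n\pm in^2\pi^2f_n)$ and the control $R^{1/2}u$ put the problem in the form \eqref{sys}, with
\[
\om_{\pm n}=\pm n^2\pi^2,\qquad|b_{\pm n}|=n\pi(q_n/R)^{1/2},\qquad\sigma_{\pm n}^2\le\frac3{8\pi^2n^2}.
\]
So for all such weights, and all initial states for which the sums converge,
\[
\Big|V-\sum_{n\ge1}\frac{(q_n\widetilde R_n)^{1/2}}{n\pi}E_n\Big|\le2\sum_{n\ge1}\frac{q_n}nE_n,\qquad
\widetilde R_n=R+\sum_{m\in\mathbb Z\setminus\{0,n\}}\frac{m^2\pi^2q_{|m|}}{(\om_m-\om_n)^2}.
\]
The optimal cost couples every pair of spatial frequencies. But if $q_n\to0$, then $\widetilde R_n\to R$. In that case the ratio of $V$ to $\sum(q_nR)^{1/2}E_n/(n\pi)$ tends to $1$, uniformly over states made of the modes $n\ge n_0$, as $n_0\to\infty$. This sum is the leading term of the decoupled cost of \cite{Kr} in our normalization.

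\section{The Closed Loop System}
We return to an arbitrary spectrum. From now on constants may depend on the system. Let $\ell$ be a regular rate and assume that, for all $\om\in\R$ and $\eta\in X_1$,
\begin{equation}\label{two}
d(\om)\ge c\ell(\om),\qquad\|B^*\eta\|^2\le C\big(\|(\Om-\om)\eta\|^2+\ell(\om)^2\|\eta\|^2\big).
\end{equation}
Let $Y\subset X_{-1}$ be the Hilbert space with norm $\|y\|_Y^2=\int\ell^{-1}d\mu_y$. Let $\mathcal M$ be the space of all pairs $(y,u)$ in \eqref{sys} with $J<\infty$. For use in the next section we allow any criterion
\[
J'=\int_0^\infty\big(\langle Q_1y,y\rangle+\|u\|^2\big)\,dt
\]
with $Q_1\ge0$ bounded and $J\le CJ'$ on $\mathcal M$. The main case is $J'=J$.

\begin{theorem}\label{loop}
Under these assumptions $V$ is finite exactly on $Y$, and
\[
c\|y\|_Y^2\le V(y)\le C\|y\|_Y^2 .
\]
The trajectories that minimize $J'$ in $\mathcal M$ for given initial states form a bounded $C_0$ semigroup $S(t)$ on $Y$. Its generator $A_c$ has no imaginary spectrum, and
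\[
\|(i\om-A_c)^{-1}\|\le C/\ell(\om)\qquad\text{for all }\om\in\R.
\]
For $\om$ in the spectrum of $\Om$ this norm is at least $c/\ell(\om)$. Every point $\lambda$ of the spectrum of $A_c$ satisfies $\operatorname{Re}\lambda\le-c\,\ell(\operatorname{Im}\lambda)$.
\end{theorem}

\begin{proof}
The upper bound on $V$ is Corollary \ref{iff}. For the lower bound put $\eta=\ell(\Om)^{-1}\mathbf 1_{[-k,k]}(\Om)y$ and $a=\int_{[-k,k]}\ell^{-1}d\mu_y$. Let $\xi(t)=e^{tA-|t|\ell(\Om)}\eta$ for $t\in\R$. Then
\[
\int_\R\|\dot\xi-A\xi\|^2dt=\int_\R\|\ell(\Om)\xi\|^2dt=a=\langle y,\xi(0)\rangle .
\]
Apply the second inequality of \eqref{two} to the Fourier transform of $\xi$ on $\R$, and use $\ell(\om)\|\zeta\|\le\|\ell(\Om)\zeta\|+\|(\Om-\om)\zeta\|$. This gives $\mathcal E(\xi)\le Ca$. By Lemma \ref{dual}, $a\le CV(y)$. Let $k\to\infty$.

It follows that $\mathcal M$ is closed in $L^2$ and that the initial state is a bounded map from $\mathcal M$ onto $Y$. So each $y_0\in Y$ has a unique minimizer $\Psi y_0$, and $\Psi$ is a linear isomorphism of $Y$ onto a closed subspace of $L^2$. The tail of a minimizer is a minimizer. Hence this subspace is invariant under the left shift, and $\Psi$ carries $S(t)$ to that shift. Thus $S(t)$ is a bounded $C_0$ semigroup.

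Let $y_0$ be in the domain of $A_c$ and put $g=(i\om-A_c)y_0$. Then $F=\Psi y_0$ is in $H^1(0,\infty;X\times U)$ and $i\om F-\dot F=\Psi g$. Writing $F(0)=(y_0,u_0)$, we have
\begin{equation}\label{diss}
(i\om-A)y_0=g+Bu_0,\qquad
\|y_0\|^2+\|u_0\|^2=2\operatorname{Re}\langle\Psi g,F\rangle\le C\|g\|_Y\|y_0\|_Y .
\end{equation}
Split $y_0=y'+y''$, where $y'$ is the spectral part in $|x-\om|\le\ell(\om)/2$. Then $\|y'\|_Y^2\le2\|y_0\|^2/\ell(\om)$.

For $x$ outside this interval we have $\ell(x)\le3|x-\om|$. Integrating over $|s-x|\le\ell(x)$ alone shows that
\[
\frac1{\ell(x)(x-\om)^2}\le50\int\frac{ds}{\big((x-s)^2+\ell(s)^2\big)\big((s-\om)^2+\ell(\om)^2\big)} .
\]
The adjoint form of the second inequality in \eqref{two} is
\[
\int\frac{d\mu_{Bu_0}(x)}{(x-s)^2+\ell(s)^2}\le C\|u_0\|^2 .
\]
These two inequalities and the first part of \eqref{diss} give
\[
\|y''\|_Y\le2\|g\|_Y/\ell(\om)+C\|u_0\|/\ell(\om)^{1/2}.
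\]
With the second part of \eqref{diss} we get
\[
\|y_0\|_Y^2\le C\|g\|_Y\|y_0\|_Y/\ell(\om)+C\|g\|_Y^2/\ell(\om)^2 .
\]
Hence $\|y_0\|_Y\le C\|g\|_Y/\ell(\om)$. An imaginary spectral point of $A_c$ would lie on the boundary of the spectrum, so it would be an approximate eigenvalue. The estimate excludes this and proves the resolvent bound. A Neumann series gives the location of the spectrum.

If $\om$ is in the spectrum of $\Om$, take a unit vector $g\in X$ with spectral support in $|x-\om|\le\ell(\om)/2$. Put $y_0=(i\om-A_c)^{-1}g$. Then $\|g\|_Y^2\le2/\ell(\om)$, and by \eqref{two} and \eqref{diss},
\[
1=|\langle(i\om-A)y_0-Bu_0,g\rangle|^2\le C\ell(\om)^2\|g\|_Y\|y_0\|_Y\le C\ell(\om)\|(i\om-A_c)^{-1}\|.\qedhere
\]
\end{proof}

\section{Boundary Control of the Plate Equation}
Let $\mathcal O$ be a bounded smooth domain in any dimension and $\Gamma$ an open part of its boundary. Consider
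\[
f_{tt}=-\Delta^2f\ \text{ in }\mathcal O,\qquad f=0,\quad\Delta f=\mathbf 1_\Gamma u\ \text{ on }\partial\mathcal O .
\]
Let $L$ be the positive Dirichlet Laplacian, with eigenvalues $\lambda_n$ and real orthonormal eigenfunctions $\varphi_n$. The coefficients of $f$ satisfy
\begin{equation}\label{modes}
\ddot f_n+\lambda_n^2f_n=\beta_n,\qquad\beta_n=\int_\Gamma u\,\partial_\nu\varphi_n .
\end{equation}
Put $z_n=(f_n,\dot f_n)$ and $E_n=\lambda_n^2|f_n|^2+|\dot f_n|^2$. Fix $r\ge0$ and $R>0$, and choose symmetric $2\times2$ matrices $Q^n$ with
\[
c\lambda_n^{-r/2}I\le Q^n\le C\lambda_n^{-r/2}\operatorname{diag}(\lambda_n^2,1).
\]
The criterion is
\[
J_Q=\int_0^\infty\Big(\sum_nz_n^*Q^nz_n+R\|u\|_{L^2(\Gamma)}^2\Big)dt .
\]
It includes the physical energy, for which $r=0$, and the weights $Q^n=n^{-r}I$ for the beam.

We assume that for some $\eps_0>0$
\begin{equation}\label{wave}
c\|L^{1/2}\varphi\|\le\|\partial_\nu\varphi\|_{L^2(\Gamma)}\le C\|L^{1/2}\varphi\|
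\end{equation}
whenever $\varphi$ is a combination of eigenfunctions whose numbers $\lambda_n^{1/2}$ lie in an interval of length $\eps_0$. For the beam this is immediate with $\eps_0<\pi$. In general the upper bound follows from the boundary regularity of the wave equation \cite{LLT}. The lower bound, for some $\eps_0$, is equivalent to exact observability of the Dirichlet wave equation from $\Gamma$ \cite{RTTT}. So it holds if $\Gamma=\partial\mathcal O$, and under the geometric control condition of \cite{BLR}.

\begin{theorem}\label{plate}
Assume \eqref{wave} and put $\theta=(2-r)/4$. Let $Y$ be the space of states with finite squared norm $\sum\lambda_n^{-(2+r)/4}E_n$. On $Y$ the minimum of $J_Q$ is comparable to this sum. The optimal trajectories form a bounded $C_0$ semigroup $S(t)$ on $Y$ whose generator satisfies
\[
\|(i\om-A_c)^{-1}\|\le C(1+|\om|)^{-\theta},
\]
and this order is attained at $\om=\pm\lambda_n$. The closed loop spectrum lies in the region $\operatorname{Re}\lambda\le-c(1+|\operatorname{Im}\lambda|)^\theta$.
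\end{theorem}

\begin{proof}
The variables $y_\pm=2^{-1/2}L^{-r/4}(f_t\pm iLf)$ and the control $R^{1/2}u$ give a system \eqref{sys} with
\[
\Om=L\oplus(-L),\qquad B^*\eta=(2R)^{-1/2}\partial_\nu L^{-r/4}(\eta_++\eta_-)|_\Gamma,\qquad\|y\|^2=\sum\lambda_n^{-r/2}E_n .
\]
For $\ell=\ell_\theta$ the two definitions of $Y$ agree up to equivalence of norms. We verify \eqref{two}.

Let $\Sigma_j=\{x:(j-1)\eps_0\le|x|^{1/2}<j\eps_0\}$ for $j\ge1$. By \eqref{wave}, $\mu_{Bu}(\Sigma_j)\le Cj^{2-r}\|u\|^2$. If $\om\in\Sigma_k$, then $\ell(\om)^2$ is comparable to $k^{2-r}$, and $|x-\om|\ge cj|j-k|$ for $x\in\Sigma_j$ with $|j-k|\ge2$. Since $r\ge0$,
\[
\int\frac{d\mu_{Bu}(x)}{(x-\om)^2+\ell(\om)^2}\le C\Big(1+\sum_{j\ne k}\frac{j^{-r}}{(j-k)^2}\Big)\|u\|^2\le C\|u\|^2 .
\]
This is the adjoint form of the second inequality in \eqref{two}.

For the first, split $\eta=\eta'+\eta''$, where $\eta'$ is the spectral part in $|x-\om|\le\eps\ell(\om)$. We have $\ell(\om)\le(1+|\om|)^{1/2}$ and $L\ge\lambda_1>0$. So for a small fixed $\eps$, the vector $\eta'$ lies in only one of the two summands of $X$, and \eqref{wave} applies to it. Thus $\|B^*\eta'\|\ge c\ell(\om)\|\eta'\|$. By the inequality already proved,
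\[
\ell(\om)\|\eta''\|+\|B^*\eta''\|\le C\|(\Om-\om)\eta\| .
\]
These two estimates give $d\ge c\ell$.

It remains to compare $J_Q$ with $J$ along trajectories that start in $Y$. Clearly $J_Q\le CJ$. If $J_Q<\infty$, then $f_n\in H^2(0,\infty)$. Multiplying \eqref{modes} by $\bar f_n$ and integrating by parts gives
\[
\int_0^\infty\lambda_n^2|f_n|^2dt\le\int_0^\infty\big(2|\dot f_n|^2+\lambda_n^{-2}|\beta_n|^2\big)dt+\lambda_n^{-1}E_n(0).
\]
The trace theorem gives $\sum\lambda_n^{-2}|\beta_n|^2\le C\|u\|^2$. Multiply by $\lambda_n^{-r/2}$ and sum over $n>n_0$. For $n\le n_0$ use the lower bound on $Q^n$. We obtain
\[
J\le C_{n_0}J_Q+C\lambda_{n_0}^{\theta-1}\|y(0)\|_Y^2 .
\]
So $J$ is finite. By Theorem \ref{loop}, $\|y(0)\|_Y^2\le CJ$, and for large $n_0$ the last term can be absorbed. Hence $J\le CJ_Q$, and Theorem \ref{loop} applies with $J'=J_Q$.
\end{proof}

The standard resolvent criteria for bounded semigroups on a Hilbert space now describe the closed loop.
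\begin{itemize}
\item If $0\le r\le2$, the resolvent is bounded on the imaginary axis, so $S(t)$ is exponentially stable \cite{Pr}.
\item If $0\le r<2$, the resolvent decays like $|\om|^{-\theta}$, so $S(t)$ is of Gevrey class $\delta$ for $t>0$ and every $\delta>4/(2-r)$ \cite{Ta}. It is not analytic, because the order is attained and $\theta<1$.
\item If $r>2$, then $S(t)$ is not exponentially stable, and $\|S(t)A_c^{-1}\|\le Ct^{-4/(r-2)}$ by \cite{BT}.
\end{itemize}
For the beam, at the frequency $n^2\pi^2$ the spectrum is at a distance of at least $cn^{1-r/2}$ from the imaginary axis. This is the order given by the two dimensional problems of \cite{Kr}. For $r<2$ the operator $B^*$ is unbounded on the unit eigenvectors of $\Om$. So $B$ is not admissible in $X$, and these problems lie outside the setting of \cite{FLT}.

\section{Conclusion}
Shared actuators couple the frequencies of an undamped LQR problem. When the state weight commutes with the dynamics and the Hautus function is positive, the optimal cost nevertheless has an explicit decoupled upper bound. Given only the size of that function, the bound is best possible up to a constant. For simple, well separated frequencies, correcting the control weight of each mode gives the cost up to an error controlled by the gaps. For the hinged beam, and for plates satisfying \eqref{wave}, weights with $0\le r<2$ make the optimal boundary control damp the high frequencies at a rate that grows without bound.

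\begin{thebibliography}{99}
\bibitem{BLR} C. Bardos, G. Lebeau and J. Rauch, Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary, SIAM J. Control Optim. 30 (1992).
\bibitem{BT} A. Borichev and Y. Tomilov, Optimal polynomial decay of functions and operator semigroups, Math. Ann. 347 (2010).
\bibitem{BZ} N. Burq and M. Zworski, Geometric control in the presence of a black box, J. Amer. Math. Soc. 17 (2004).
\bibitem{CPSST} R. Chill, L. Paunonen, D. Seifert, R. Stahn and Y. Tomilov, Nonuniform stability of damped contraction semigroups, Anal. PDE 16 (2023).
\bibitem{CZ} R. Curtain and H. Zwart, \emph{An Introduction to Infinite-Dimensional Linear Systems Theory}, Springer, 1995.
\bibitem{EY} D. Est\'evez and D. V. Yakubovich, Decay rate estimations for linear quadratic optimal regulators, arXiv:1201.1786.
\bibitem{FLT} F. Flandoli, I. Lasiecka and R. Triggiani, Algebraic Riccati equations with non-smoothing observation arising in hyperbolic and Euler--Bernoulli boundary control problems, Ann. Mat. Pura Appl. 153 (1988).
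\bibitem{Ga} J. B. Garnett, \emph{Bounded Analytic Functions}, Academic Press, 1981.
\bibitem{HZ} Z.-J. Han and E. Zuazua, Slow decay and turnpike for infinite-horizon hyperbolic linear quadratic problems, SIAM J. Control Optim. 60 (2022).
\bibitem{HJ} A. Hastir and B. Jacob, LQ optimal control for infinite-dimensional passive systems, arXiv:2506.03882.
\bibitem{Kr} A. J. Krener, Boundary control of the beam equation by linear quadratic regulation, arXiv:2102.10192.
\bibitem{LLT} I. Lasiecka, J.-L. Lions and R. Triggiani, Nonhomogeneous boundary value problems for second order hyperbolic operators, J. Math. Pures Appl. 65 (1986).
\bibitem{LT} I. Lasiecka and R. Triggiani, \emph{Control Theory for Partial Differential Equations}, Cambridge University Press, 2000.
\bibitem{LZW} B. Li, H.-C. Zhou and G. Weiss, The linear regulator problem for passive systems with strong stability, arXiv:2607.07337.
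\bibitem{Li} J.-L. Lions, \emph{Optimal Control of Systems Governed by Partial Differential Equations}, Springer, 1971.
\bibitem{M1} L. Miller, Controllability cost of conservative systems: resolvent condition and transmutation, J. Funct. Anal. 218 (2005).
\bibitem{M2} L. Miller, Resolvent conditions for the control of unitary groups and their approximations, J. Spectr. Theory 2 (2012).
\bibitem{MV} H. L. Montgomery and R. C. Vaughan, Hilbert's inequality, J. London Math. Soc. (2) 8 (1974).
\bibitem{Pr} J. Pr\"uss, On the spectrum of $C_0$-semigroups, Trans. Amer. Math. Soc. 284 (1984).
\bibitem{RTTT} K. Ramdani, T. Takahashi, G. Tenenbaum and M. Tucsnak, A spectral approach for the exact observability of infinite-dimensional systems with skew-adjoint generator, J. Funct. Anal. 226 (2005).
\bibitem{RS} S. Richter and C. Sundberg, A formula for the local Dirichlet integral, Michigan Math. J. 38 (1991).
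\bibitem{SF} A. Selivanov and E. Fridman, Improved residual mode separation for finite-dimensional control of PDEs: application to the Euler--Bernoulli beam, Systems Control Lett. 197 (2025), 106048.
\bibitem{Ta} S. W. Taylor, \emph{Gevrey Regularity of Solutions of Evolution Equations and Boundary Controllability}, Ph.D. thesis, University of Minnesota, 1989.
\bibitem{ZT} A. Zuyev and E. Tr\'elat, Polynomial turnpike property for a class of infinite-dimensional oscillating systems, arXiv:2603.02067.
\end{thebibliography}

\end{document}
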